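# The Size of Second-Order Slope Tuples for Functions Given by Many Branches

Claude

*Autonomous unpublished manuscript*

**Keywords:** slope tuple, interval analysis, continuous selection, monotone path, range enclosure

**MSC 2020:** 65G20, 26A16, 52C30

## Abstract

In this paper, we ask how large a second-order slope tuple must be for a continuous function on $[0,1]$ given by $k$ branches whose first and second derivatives are bounded by 1. The answer depends on the width allowed for the enclosure of the derivative at the expansion point. If a small fixed positive width is allowed, the optimal second-order component has worst-case order exactly $k^{3/2}$ at a typical expansion point and exactly $k$ at the best one. If the width must be zero, the worst-case order at a typical point is $k^{2-o(1)}$, and an explicit formula attains $O(k^2)$. All lower bounds hold for affine branches. The results for typical points extend to every fixed number of variables.

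## 1 Introduction

Slope arithmetic, introduced by Krawczyk and Neumaier [6], encloses the range of a function $w$ on an interval $[x]$ by expanding $w$ about a point $x_0$. Second-order versions for smooth functions are due to Shen and Wolfe [12] and Kolev [5]. Schnurr [9] extended them to nonsmooth functions, including functions given by several branches (see also [10]). His second-order slope tuples contain two intervals $\delta W_{x_0}$ and $\delta_2W$ with

$$w(x)-w(x_0)\in\delta W_{x_0}\cdot(x-x_0)+\delta_2W\cdot(x-x_0)^2,\qquad x\in[x]. \tag{1}$$

A special feature of this definition is that $\delta W_{x_0}$ may have positive width even if $w'(x_0)$ exists. A kink near $x_0$ can therefore be charged to either interval. The rule for the absolute value in [9] charges it to $\delta_2W$, which can become very large. The rule for branches charges it to $\delta W_{x_0}$. We ask how much of this loss is unavoidable: *if $w$ has $k$ branches and $\delta W_{x_0}$ must lie within a tolerance $\gamma$ of $w'(x_0)$, how large must $\delta_2W$ be?*

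Let $[x]=[0,1]$, and let the branches have first and second derivatives bounded by 1. We obtain the following worst-case orders for the smallest possible $\delta_2W$.

| Tolerance | Best $x_0$ | Median over $x_0$ |
|---|---|---|
| fixed $0<\gamma\le 1/32$ | $\Theta(k)$ | $\Theta(k^{3/2})$ |
| $\gamma=0$ | $\Omega(k^{5/4})$ and $O(k^2)$ | $k^{2-o(1)}$ |

Thus, three of the four exponents are determined. The lower bounds apply to every valid tuple, however it is computed. In contrast, for a maximum of affine branches the median is bounded independently of $k$.

The closest earlier results concern monotone paths in arrangements of $k$ lines, which are the graphs of functions with $k$ affine branches. Sharir (see [4]) constructed paths with $\Omega(k^{3/2})$ kinks, Matoušek [7] obtained $\Omega(k^{5/3})$, and Balogh, Regev, Smyth, Steiger and Szegedy [1] obtained $k^{2-o(1)}$. Zanotti [13] extended the last result to several variables. These counts do not answer our question, because kinks may be very shallow or crowded into a tiny set. We show that $k^{2-o(1)}$ kinks can be spread over almost the whole interval, with slope jumps $k^{-o(1)}$. We also show that the exponent drops to $3/2$ if only deviations of a fixed size are counted.

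Section 2 contains definitions and two tools. In Section 3, we give a formula for tuples of tolerance zero. Section 4 contains the lower bounds, and Section 5 the upper bounds for positive tolerance. Section 6 treats multivariate functions.

For an interval $[a]=[\underline a,\overline a]$, we write $\operatorname{mag}[a]=\max\{|\underline a|,|\overline a|\}$ and $\operatorname{diam}[a]=\overline a-\underline a$. Furthermore, $|E|$ is the Lebesgue measure of $E$, and $t_+=\max\{t,0\}$. "Outside a set of measure $\varepsilon$" allows the measure to be smaller than $\varepsilon$.

## 2 Slope tuples of prescribed tolerance

For $x\ne x_0$, let $\delta w(x;x_0)=(w(x)-w(x_0))/(x-x_0)$.

**Definition 2.1** (cf. [9]) A *second-order slope tuple* for a continuous function $w$ on $[x]$ with respect to $x_0$ consists of five intervals $(W_x,W_{x_0},\delta W_{x_0},\delta W,\delta_2W)$ satisfying (1). In addition, $W_x$ contains the range of $w$, $w(x_0)\in W_{x_0}\subseteq W_x$, $\delta W$ contains all slopes $\delta w(x;x_0)$, and $\delta W_{x_0}$ contains their limit points for $x\to x_0$.

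**Definition 2.2** By $\mathcal B_k$ we denote the set of continuous functions $w:[0,1]\to\mathbb R$ with

$$w(x)\in\{u_1(x),\dots,u_k(x)\},\qquad x\in[0,1],$$

for some *branches* $u_j\in C^2[0,1]$ satisfying $|u_j'|\le1$ and $|u_j''|\le1$. The subset with affine branches is $\mathcal A_k$. The branch $u_j$ is *active* at $x$ if $u_j(x)=w(x)$.

Up to scaling, this covers all continuous functions built from $k$ twice continuously differentiable functions by max, min and if-then-else. We only consider expansion points $x_0\in(0,1)$ at which $w$ is differentiable.

**Definition 2.3** A tuple has *tolerance* $\gamma\ge0$ if $\delta W_{x_0}\subseteq w'(x_0)+[-\gamma,\gamma]$. The least value of $\operatorname{mag}\delta_2W$ among such tuples on $[0,1]$ is denoted by $\sigma_\gamma(w;x_0)$.

Dividing (1) by $x-x_0$, we get

$$\sigma_\gamma(w;x_0)=\sup_{x\ne x_0}\frac{\big(|\delta w(x;x_0)-w'(x_0)|-\gamma\big)_+}{|x-x_0|}. \tag{2}$$

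In particular, $\sigma_0$ is the magnitude of the exact range of the second-order slope.

**Lemma 2.4** (cf. [11]) Every $w\in\mathcal B_k$ is 1-Lipschitz. Almost every $x$ is *regular*, i.e. $w'(x)$ exists and equals $u_j'(x)$ for all branches active at $x$.

*Proof:* Near a point $x$, only branches active at $x$ can be active. Hence $|w(y)-w(x)|\le|y-x|$ for all $y$ near $x$, which implies the first claim. If $w'(x)$ exists and $x$ is a non-isolated point of $\{w=u_j\}$, then $w'(x)=u_j'(x)$. There are only countably many isolated points. □

We use the Hardy–Littlewood maximal inequality in the following classical form.

**Lemma 2.5** Let $\nu$ be a finite positive Borel measure on $\mathbb R$ and $\lambda>0$. For all $x_0$ outside a set of measure $2\nu(\mathbb R)/\lambda$, every nondegenerate compact interval $J\ni x_0$ satisfies $\nu(J)\le\lambda|J|$.

**Lemma 2.6** Let $w\in\mathcal B_k$ and $\gamma,\xi>0$. Suppose that $\int_I|w'-s|\le\beta|I|$ for an interval $I\subseteq[0,1]$ and some $s\in\mathbb R$. Then $\sigma_\gamma(w;x_0)\le2/(\xi|I|)$ for all $x_0\in I$ outside a set of measure $(4\beta/\gamma+2\xi)|I|$.

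*Proof:* Apply Lemma 2.5 to the measure $|w'-s|\,dx$ on $I$ with $\lambda=\gamma/2$. Also remove the points within $\xi|I|$ of the ends of $I$. For a remaining $x_0$, all slopes $\delta w(x;x_0)$ with $x\in I$ lie within $\gamma/2$ of $s$, and so does $w'(x_0)$. These $x$ contribute nothing to (2). For $x\notin I$, the numerator in (2) is at most 2 and the denominator is at least $\xi|I|$. □

## 3 The automatic computation of tuples of tolerance zero

The following formula treats all branches at once. It needs $O(k)$ operations once the branches have been expanded.

**Theorem 3.1** Let $w,u_1,\dots,u_k$ be continuous on $[x]$ and differentiable at $x_0$, with $w(x)\in\{u_1(x),\dots,u_k(x)\}$. Suppose that

$$u_j(x)\in u_j(x_0)+u_j'(x_0)(x-x_0)+[m_j]\,(x-x_0)^2,\qquad x\in[x].$$

Set $d_j=u_j(x_0)-w(x_0)$ and $g_j=u_j'(x_0)-w'(x_0)$, and assume that $g_j=0$ whenever $d_j=0$. Then (1) holds with $\delta W_{x_0}=w'(x_0)$ and $\delta_2W=[\underline q,\overline q]$, where

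$$\begin{aligned}
\overline q&=\max_j\overline{m_j}+\max_{d_j<0}\frac{g_j^2}{4|d_j|}+\sum_{d_j>0}\operatorname{diam}[m_j],\\
\underline q&=\min_j\underline{m_j}-\max_{d_j>0}\frac{g_j^2}{4|d_j|}-\sum_{d_j<0}\operatorname{diam}[m_j].
\end{aligned}$$

Here, an empty maximum is 0.

*Proof:* By symmetry, it suffices to prove the upper bound for $x=x_0+t$ with $t>0$. The function

$$q(t)=\big(w(x_0+t)-w(x_0)-w'(x_0)t\big)/t^2$$

is continuous for $t>0$. If $u_j$ is active at $x_0+t$, then $q(t)\in\phi_j(t)+[m_j]$ with $\phi_j(t)=d_j/t^2+g_j/t$.

Let $Q_0$ be the sum of the first two terms of $\overline q$. For $d_j<0$ we have $\phi_j\le g_j^2/(4|d_j|)$, and for $d_j=0$ we have $\phi_j=0$. Thus $q(t)\le Q_0$ whenever a branch with $d_j\le0$ is active.

List the branches with $d_j>0$ that become active as $j_1,j_2,\dots$, ordered by their first active times $0<t_1\le t_2\le\cdots$. Set $Q_i=Q_{i-1}+\operatorname{diam}[m_{j_i}]$. We show by induction that $q\le Q_i$ whenever the branch $j=j_i$ is active.

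The induction hypothesis gives $q\le Q_{i-1}$ on $(0,t_i)$, and hence at $t_i$. Therefore $\phi_j(t_i)\le Q_{i-1}-\underline{m_j}$. As a function of $1/t$, $\phi_j$ is convex and vanishes at 0. So for $t\ge t_i$,

$$\phi_j(t)\le\max\{0,\phi_j(t_i)\}\le Q_{i-1}-\underline{m_j}.$$

Adding $\overline{m_j}$ completes the induction. Finally, $Q_i\le\overline q$ for all $i$. □

**Example 3.2** For $w(x)=|x|$ and $x_0\neq0$ we obtain $\delta_2W=[0,1/(2|x_0|)]$. This interval also occurs in the rule for the absolute value in [9].

**Lemma 3.3** Let $v\in C^2[0,1]$ with $|v'|\le2$ and $|v''|\le2$. Then $|\{v'^2>4\lambda|v|\}|\le2/\lambda$ for all $\lambda>0$.

*Proof:* Let $J$ be a component of $\{v'\ne0\}$ and $G_J=\sup_J|v'|$. On the part of the set lying in $J$, we have $|v|<G_J^2/(4\lambda)$ and $|v'|>2\sqrt{\lambda|v|}$. By the substitution $y=v(x)$, this part has measure at most

$$\int_{|y|<G_J^2/(4\lambda)}\frac{dy}{2\sqrt{\lambda|y|}}=\frac{G_J}{\lambda}.$$

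Either $J=[0,1]$, or $v'$ vanishes at an end of $J$. In both cases $G_J\le2|J|$. Summation over $J$ gives the claim. □

**Theorem 3.4** Let $w\in\mathcal B_k$, $k\ge2$, and $0<\varepsilon<1$. For all $x_0$ outside a set of measure $\varepsilon$, Theorem 3.1 with $[m_j]=[-\frac12,\frac12]$ yields $\operatorname{mag}\delta_2W\le k^2/\varepsilon$. In particular, $\sigma_0(w;x_0)\le k^2/\varepsilon$.

*Proof:* Apply Lemma 3.3 to the $k(k-1)/2$ differences $u_i-u_j$ with $\lambda=k(k-1)/\varepsilon$. At each remaining regular point, $g_j^2\le4\lambda|d_j|$ holds for all $j$. Hence $\operatorname{mag}\delta_2W\le\lambda+k\le k^2/\varepsilon$. □

**Remark 3.5** If $w\in\mathcal A_k$ is the maximum of its branches, then $w''$ is a positive measure of mass at most 2. Lemma 2.5 then gives $\sigma_0\le4/\varepsilon$ outside a set of measure $\varepsilon$, for every $k$.

## 4 Lower bounds

Theorem 3.1 charges for crossings of branches whether or not $w$ switches there. One might therefore suspect that $k^2$ is a gross overestimate. We show that its exponent is optimal, after two simpler constructions.

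A point $x_0$ inside a piece of a piecewise affine function $w$ is called *$(\rho,\beta)$-critical* if there is an $x$ with

$$0<|x-x_0|\le\rho,\qquad|\delta w(x;x_0)-w'(x_0)|\ge\beta.$$

By (2), such a point satisfies $\sigma_\gamma(w;x_0)\ge(\beta-\gamma)/\rho$.

If two adjacent pieces both have length $h$ and their slopes differ by $\theta$, then all points inside them are $(2h,\theta/2)$-critical. To see this, take for $x$ the far end of the other piece.

**Example 4.1** Let $k\geq 2$, and let $w\in\mathcal A_k$ be the zigzag function with $w(0)=0$ and $2\lfloor k/2\rfloor$ pieces of equal length and slopes $\pm1$. Then $\sigma_\gamma(w;x_0)\ge(1-\gamma)\lfloor k/2\rfloor$ at every point of differentiability.

The next construction is a version of Sharir's path [4] with controlled lengths and slopes.

**Theorem 4.2** Let $r$ be a positive integer.

a) For $0<\theta\le\frac14$ there is a $w\in\mathcal A_{4r^2}$ such that $\sigma_\gamma(w;x_0)\ge\theta r^3/4$ for all $\gamma\le\theta/4$ and all $x_0$ outside a set of measure $2\theta$.

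b) If $r\ge16$, there is a $w\in\mathcal A_{5r^2}$ such that $\sigma_0(w;x_0)\ge r^{5/2}/11$ at every point of differentiability.

*Proof:* a) Set

$$a=\frac{1-\theta}{r^2},\qquad h=\frac{(1-\theta)a}{(2-\theta)r},\qquad t=\frac{\theta a}{2-\theta}.$$

A *cell* consists of $2r$ *steps* of length $h$ with alternating slopes $0$ and $\theta$, followed by a *ramp* of length $t$ and slope 1. It has length $a$ and rises by $\theta a$. A *block* consists of $r$ cells, followed by a *return* of length $\theta/r$ and slope $\theta-1$. It has length $1/r$ and rises by 0. Let $w$ consist of $r$ blocks.

All blocks use the same $r^2$ horizontal lines. Within one block, all cells use the same $r$ lines of slope $\theta$. Counting ramps and returns as well, we have at most $3r^2+r$ lines.

The steps have total length $2r^3h\in[1-2\theta,1]$. Hence, the points inside them are $(r^{-3},\theta/2)$-critical, which proves a).

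b) Take $\theta=r^{-1/2}$. Replace each return by $2r$ pieces of equal length with alternating slopes $\theta$ and $\theta-2$. Now there are at most $5r^2$ lines.

On the steps we have $\sigma_0\ge r^{5/2}/2$, and on the new pieces $\sigma_0\ge r^{5/2}$. For $x_0$ inside a ramp, take $x$ at distance $t$ to the left of the ramp. This point lies among the steps because $t\le2rh$. Thus $x_0$ is $(2t,(1-\theta)/2)$-critical. Since $t\le r^{-5/2}$, we get $\sigma_0\ge3r^{5/2}/16$. Dividing the function by 2 proves b). □

To go beyond the exponent $3/2$, the connecting pieces must share lines, too. As in [1, 7], we use many translated copies of one path. We place them on nested integer grids, which have few projections in all simple rational directions (cf. [8, Ch. 4]). A small shear then distributes the copies evenly along the $x$-axis.

**Definition 4.3** A *polygon of type $(b,H)$* is a continuous piecewise affine function $g$ on $[0,1]$ with $g(0)=g(1)=0$ whose graph is covered by at most $b$ lines. Each line must have a slope $P/Q$ with integers $|P|\le H$ and $1\le Q\le H$.

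**Lemma 4.4** Let $g$ be a polygon of type $(b,H)$ whose $(\rho,\beta)$-critical points have measure at least $\mu$. Let $N\ge2H$ and $L\ge1$ be integers. Then there is a polygon of type

$$\big(b(2HN)^L+2N^{2L},\;N^4\big)$$

whose $(2N^{-2L}\rho,\beta/3)$-critical points have measure at least $\mu-(H+L)/N$.

*Proof:* Let $\Gamma$ be the graph of $g$, $\tau=1/(N^2+N)$, and $S(p,q)=(p+q/N,q)$. For each word $\omega=(i_1,j_1,\dots,i_L,j_L)\in\{0,\dots,N-1\}^{2L}$, set

$$\Gamma_\omega=S\Big(\frac1N\sum_{l=1}^L\tau^{l-1}(i_l,j_l)+\tau^L\Gamma\Big).$$

For a chord of slope $s$ with $|s|\le H$, the shear $S$ multiplies the horizontal extent by $1+s/N\in[\frac12,\frac32]$ and changes the slope to $s/(1+s/N)$. Hence $\Gamma_\omega$ is a graph over $[X_\omega,X_\omega+\tau^L]$ with both ends at height $Y_\omega$, where

$$X_\omega=\sum_{l=1}^L\tau^{l-1}\frac{Ni_l+j_l}{N^2},\qquad Y_\omega=\sum_{l=1}^L\tau^{l-1}\frac{j_l}{N}.$$

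*1. Joining the copies.* Order the words lexicographically. We have $(N^2-1)/N^2+\tau\le1$. By backward induction on $l$, all copies with given first $l$ pairs therefore lie over the interval of length $\tau^l$ that starts at the $l$-th partial sum of $X_\omega$.

If two consecutive words first differ in the $l$-th pair, the horizontal gap between their copies is thus at least

$$\tau^{l-1}/N^2-\tau^l=\tau^{l-1}/M,\qquad M:=N^2(N+1).$$

Their end heights differ by at most $\tau^{l-1}(1-1/N)/(1-\tau)\le\tau^{l-1}$. So they can be joined by at most two segments of slopes $\pm M$. The last copy ends at $x\le1-1/M$ and at a height in $[0,1]$, so it can be joined to $(1,0)$ in the same way. The first copy starts at $(0,0)$. This defines the new polygon.

*2. Counting lines.* The joins need at most $2N^{2L}$ lines. Before the shear, a line $Qq-Pp=c$ of $g$ has the copies

$$Qq-Pp=\tau^Lc+\frac1N\sum_{l=1}^L\tau^{l-1}(Qj_l-Pi_l).$$

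Each integer $Qj_l-Pi_l$ takes at most $2HN$ values. Hence there are at most $(2HN)^L$ different copies. The new slopes are $PN/(QN+P)$ and $\pm M$, with numerators and denominators bounded by $N^4$.

*3. Critical points.* The shear multiplies differences of chord slopes by at least $4/9$. Hence, the images of the critical points of $g$ are $(\frac32\tau^L\rho,\frac49\beta)$-critical. Their total measure is at least

$$(N^2\tau)^L(1-H/N)\,\mu\ge\mu-(H+L)/N.\qquad\square$$

**Theorem 4.5** For every $0<\varepsilon<1$ there is a $D$ with the following property. For all sufficiently large $k$, there is a $w\in\mathcal A_k$ such that

$$\sigma_\gamma(w;x_0)\ge k^{2-\varepsilon}$$

for all $0\le\gamma\le(\log k)^{-D}$ and all $x_0$ outside a set of measure $\varepsilon$.

*Proof:* Call $\alpha\in[1,2)$ *attainable* if for every $\eta\in(0,1)$ there are $B\ge1$ and $\beta>0$ as follows: for all large $k$, some polygon of type $(k,(\log k)^B)$ has $(k^{-\alpha+\eta},\beta)$-critical points of measure at least $1-\eta$.

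By Example 4.1, $\alpha=1$ is attainable. We show that if $\alpha$ is attainable, then so is $1+\alpha/2$.

Given $\eta$, take the constants $B,\beta$ belonging to $\alpha$ and $\eta/4$. For large $k$, set

$$b=\lfloor k^{1/2-\eta/4}\rfloor,\qquad H=(\log k)^B,\qquad N=\lceil H^{8/\eta}\rceil,$$

and let $L$ be the largest integer with $N^{2L}\le k/4$. Apply Lemma 4.4 to the polygon provided for $b$ lines, which is of type $(b,H)$.

Since $2H\le N^{\eta/4}$, the new number of lines is at most

$$b\,(N^L)^{1+\eta/4}+k/2\le k^{1-\eta/8}+k/2\le k.$$

Furthermore, $N^4$ is bounded by a fixed power of $\log k$, and $(H+L)/N\to0$. The new critical radius is at most

$$8N^2k^{-1}b^{-\alpha+\eta/4}\le k^{-1-\alpha/2+5\eta/8+o(1)}\le k^{-1-\alpha/2+\eta}.$$

Thus $1+\alpha/2$ is attainable.

After finitely many iterations, we reach an attainable $\alpha\ge2-\varepsilon/4$. Take a corresponding polygon $g$ for $\eta=\varepsilon/4$, and set $w=g/(\log k)^B\in\mathcal A_k$ and $D=B+1$. For large $k$ and $\gamma\le(\log k)^{-D}$, the critical points of $g$ satisfy

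$$\sigma_\gamma(w;x_0)\ge\tfrac12\beta(\log k)^{-B}k^{2-\varepsilon/2}\ge k^{2-\varepsilon}.\qquad\square$$

## 5 Upper bounds for positive tolerance

We now show that Example 4.1 and Theorem 4.2 a) have the optimal order in $k$. The first proof uses the familiar principle that a Lipschitz function is nearly affine where its slope is nearly maximal (cf. [2]).

**Theorem 5.1** For every $0<\gamma\le1$ there is a constant $C(\gamma)$ such that each $w\in\mathcal B_k$ has a point $x_0$ with $\sigma_\gamma(w;x_0)\le C(\gamma)\,k$.

*Proof:* Let $\eta=1/\lceil32/\gamma\rceil$ and $\Phi(s)=\int_0^\eta(w'-s)_+$. Then $\Phi(-2)\ge\eta$ and $\Phi(1)=0$. Let $s$ be the first of the numbers $-2,-2+\eta,\dots,1-\eta$ with $\Phi(s+\eta)\le\Phi(s)/8$. Then $\Phi(s)\ge\eta\,8^{-3/\eta}$.

Let $E$ be the set of regular points in $[0,\eta]$ with $w'>s$. Since $\Phi(s)-\Phi(s+\eta)\le\eta|E|$, we have $|E|\ge7\Phi(s)/(8\eta)$.

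Set $v=w'-s-\eta$ and apply Lemma 2.5 to $v_+\,dx$ on $[0,\eta]$ with $\lambda=\eta$. This removes a set of measure at most $\Phi(s)/(4\eta)$ and leaves a set $E'\subseteq E$ with $|E'|\ge\frac58\,8^{-3/\eta}$. Hence some branch $u$ is active at two points $a<b$ of $E'$ with $b-a\ge8^{-3/\eta}/(2k)$.

Let $I=[a,b]$. Because $u'(a)>s$ and $|u''|\le1$, we have $u'>s-\eta$ on $I$. As $w=u$ at both ends, $\int_Iv\ge-2\eta|I|$. Moreover, $\int_Iv_+\le\eta|I|$ because $a\in E'$. Therefore $\int_I|v|\le4\eta|I|$.

Lemma 2.6 with $\xi=1/8$ excludes at most three quarters of $I$. The other points satisfy $\sigma_\gamma\le16/|I|\le32\cdot8^{3/\eta}k$. □

**Theorem 5.2** For all $\gamma,\varepsilon\in(0,1]$ there is a constant $C(\gamma,\varepsilon)$ such that each $w\in\mathcal B_k$ satisfies

$$\sigma_\gamma(w;x_0)\le C(\gamma,\varepsilon)\,k^{3/2}$$

for all $x_0$ outside a set of measure $\varepsilon$.

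The idea is that a bisection typically halves the number of branches of a given slope, unless this slope is close to the mean slope of $w$. For $w$ to keep oscillating, three separated slopes are needed, and each bisection can spare only one of them. Step 1 below is the standard corona construction for Lipschitz functions [3, Ch. IV.2].

*Proof:* Let $\eta=1/\lceil56/(\gamma\varepsilon)\rceil$. Divide $[0,1]$ into intervals of length $\eta$, and let $I_0$ be one of them. To each branch $u$ we assign a *class* $c\in\eta\mathbb Z\cap[-1,1]$ with $|u'-c|\le\eta$ on $I_0$. There are at most $3/\eta$ classes.

We consider the closed intervals $J$ obtained from $I_0$ by repeated bisection. Let $m(J)$ be the mean of $w'$ on $J$. Let $n_c(J)$ be the number of branches of class $c$ that are active somewhere in $J$.

*1. Grouping the intervals into trees.* We declare $I_0$ to be a *top*. The tree $\mathcal T(I)$ of a top $I$ contains $I$ and is built as follows. If $J\in\mathcal T(I)$ and both halves $J'$ of $J$ satisfy $|m(J')-m(I)|\le\eta$, then both halves belong to $\mathcal T(I)$. Otherwise, both halves become new tops. Every interval belongs to exactly one tree.

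Set $V(I)=\int_I(w'-m(I))^2$. The new tops $I'$ produced by $\mathcal T(I)$ do not overlap, and at least one in each pair has $|m(I')-m(I)|>\eta$. Hence

$$V(I)\ge\sum_{I'}\Big(V(I')+|I'|\big(m(I')-m(I)\big)^2\Big)\ge\sum_{I'}V(I')+\frac{\eta^2}2\sum_{I'}|I'|.$$

Iterating and using $V(I_0)\le|I_0|$, we obtain

$$\sum_{I\text{ top}}|I|\le3|I_0|/\eta^2. \tag{3}$$

So outside a set of measure $\eta|I_0|$, each point lies in at most $R=3/\eta^3$ tops.

*2. Counting branches within a tree.* Let $I$ be a top and $c$ a class with $|c-m(I)|\ge3\eta$. We claim that for all $x_0\in I$ outside a set of measure $\eta^4|I|$,

$$n_c(J)\le A\,n_c(I)\frac{|J|}{|I|}\quad\text{whenever }x_0\in J\in\mathcal T(I),\qquad A:=12\eta^{-5}. \tag{4}$$

We may assume $n_c(I)>0$. Let a branch $u$ of class $c$ be active somewhere in each of $J,J'\in\mathcal T(I)$, and let $p,p'$ be their left ends. The tree contains both halves or neither half of each of its members. So the interval between $p$ and $p'$ is a finite union of non-overlapping members, and $w$ has mean slope within $\eta$ of $m(I)$ on it. Since $u-w$ is 2-Lipschitz and vanishes somewhere in $J$ and in $J'$, we get

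$$\eta|p-p'|\le|(u-w)(p)-(u-w)(p')|\le2|J|+2|J'|.$$

Thus, the intervals $[p-2|J|/\eta,\;p+2|J|/\eta]$ belonging to $u$ intersect pairwise. Therefore they have a common point $z_u$. If $x_0\in J\in\mathcal T(I)$ and $u$ is active somewhere in $J$, then $|z_u-x_0|\le3|J|/\eta$.

Now place a unit mass at each of the $n_c(I)$ points $z_u$. Lemma 2.5 with $\lambda=2n_c(I)/(\eta^4|I|)$ gives (4).

By (3), the exceptional sets for all tops and classes have total measure at most $9\eta|I_0|$.

*3. Following one point.* Fix $x_0$ outside the exceptional sets of steps 1 and 2, and not an end of any of the intervals. Let $I_0=J_0\supset J_1\supset\cdots$ be the intervals containing $x_0$. Set $\mu_i=m(I)$, where $I$ is the top of the tree containing $J_i$. Then $|m(J_i)-\mu_i|\le\eta$. Call the index $i$ *near* a class $c$ if $|\mu_i-c|<3\eta$, and *far* from $c$ otherwise.

With $K=\log_2k+R\log_2(2A)$, we have

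$$n_c(J_t)\ge1\quad\Longrightarrow\quad\text{at most $K$ indices $i\le t$ are far from }c. \tag{5}$$

Indeed, the indices $0,\dots,t$ form at most $R$ blocks, one for each tree. The number $n_c(J_i)$ never increases. By (4), a block of $l$ far indices multiplies it by at most $A\,2^{-(l-1)}$. If there are $F$ far indices in total, then $1\le k(2A)^R2^{-F}$, which is (5).

*4. Three classes.* Let $c^-(J)$ and $c^+(J)$ be the least and the greatest class with $n_c(J)\ge1$. Call $J$ *final* if

$$m(J)\le c^-(J)+10\eta\qquad\text{or}\qquad m(J)\ge c^+(J)-10\eta.$$

We claim that one of $J_0,\dots,J_t$ is final, where $t=\lfloor3K/2\rfloor$.

Suppose not. Then $a=c^-(J_t)$ and $b=c^+(J_t)$ differ by more than $20\eta$, so no index is near both. Let $Z$ be the set of indices $i\le t$ that are near $a$ or near $b$. By (5), $Z$ has at least $2(t+1-K)>K$ elements.

Let $t_1=\max Z$. Assume that $t_1$ is near $b$; the other case is symmetric. Since $J_{t_1}$ is not final,

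$$c:=c^+(J_{t_1})>m(J_{t_1})+10\eta\ge\mu_{t_1}+9\eta>b+6\eta.$$

Every $i\in Z$ satisfies $i\le t_1$ and $\mu_i<b+3\eta$, so it is far from $c$. This contradicts (5) for $c$ and $J_{t_1}$.

*5. Conclusion.* Apart from a set of measure $10\eta|I_0|$, the interval $I_0$ is covered by final intervals of length at least

$$\ell=\eta\,2^{-3K/2}=\eta\,(2A)^{-3R/2}k^{-3/2}.$$

The maximal ones among them do not overlap. By Lemma 2.4, $c^-(J)-\eta\le w'\le c^+(J)+\eta$ almost everywhere on $J$. If $J$ is final, one of these two bounds is a number $s$ with

$$\int_J|w'-s|=|m(J)-s|\,|J|\le11\eta|J|.$$

Lemma 2.6 with $\xi=\eta$ now gives

$$\sigma_\gamma(w;x_0)\le\frac2{\eta\ell}=2\eta^{-2}(2A)^{3R/2}k^{3/2}. \tag{6}$$

The excluded fraction of $I_0$ is at most $12\eta+44\eta/\gamma\le\varepsilon$. Summation over all $I_0$ completes the proof. □

**Remark 5.3** The change of exponent takes place at polylogarithmically small tolerances. For fixed $\varepsilon$ and $\gamma\ge(\log k)^{-1/4}$, the bound (6) is still $k^{3/2+o(1)}$. For $\gamma\le(\log k)^{-D}$, Theorem 4.5 gives the lower bound $k^{2-\varepsilon}$.

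## 6 Second-order slope tuples for multivariate functions

Let $w$ be continuous on $[0,1]^n$ and given by $k\ge2$ branches of class $C^2$. We assume that their gradients and Hessians are bounded by 1 in the Euclidean and the spectral norm, respectively. Suppose that

$$|w(x)-w(x_0)-w'(x_0)(x-x_0)|\le\gamma\|x-x_0\|+\sigma\|x-x_0\|^2,\qquad x\in[0,1]^n. \tag{7}$$

Then $\delta W_{x_0}=w'(x_0)^T+[-\gamma,\gamma]^n$ and the diagonal matrix $\delta_2W$ with diagonal entries $[-\sigma,\sigma]$ are valid components of a tuple in the sense of [9, Definition 5.4].

**Theorem 6.1** Let $0<\varepsilon<1$. In each of the following cases, (7) holds for all $x_0$ outside a set of measure $\varepsilon$:

a) $\gamma=0$ and $\sigma=n^2k^2/\varepsilon$;

b) $0<\gamma\le1$ and $\sigma=C(n,\gamma,\varepsilon)\,k^{3/2}$ with a suitable constant.

*Proof:* By Lemma 2.4 applied along lines, $w$ is 1-Lipschitz. Almost every point is regular by Rademacher's theorem and Lebesgue's density theorem.

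a) Let $v$ be a difference of two branches. If $\|\nabla v\|^2>4\lambda|v|$, then $(\partial_iv)^2>4(\lambda/n)|v|$ for some $i$. By Lemma 3.3 and Fubini's theorem, this happens on a set of measure at most $2n^2/\lambda$. Take $\lambda=n^2k(k-1)/\varepsilon$ and remove these sets for all pairs of branches. On every line through a remaining regular point, Theorem 3.1 gives the bound $\lambda+k\le\sigma$.

b) Remove the points within $r=\varepsilon/(4n)$ of the boundary. Choose a $\gamma/4$-net $e_1,\dots,e_P$ of the unit sphere. A chord of the cube through a remaining point has a length $l\in[2r,\sqrt n]$. If the chord starts at $p$ and has direction $e_i$, then $t\mapsto w(p+lte_i)/(l\sqrt n)$ belongs to $\mathcal B_k$.

Apply Theorem 5.2 to these functions, with parameters $\gamma/(2\sqrt n)$ and $\varepsilon/(2P)$. By Fubini's theorem, we remove a further set of measure at most $\varepsilon/2$. At the remaining points, (7) holds in all directions $e_i$, with $\gamma/2$ in place of $\gamma$ and with $\sigma=O(k^{3/2})$.

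The left side of (7) is 2-Lipschitz in $x$. For $\|x-x_0\|\le r$, passing to the nearest direction of the net therefore costs at most $\gamma\|x-x_0\|/2$. For $\|x-x_0\|>r$, the left side is at most $2\|x-x_0\|^2/r$. □

The lower bounds of Section 4 carry over by taking functions of $x_1$ only. Hence, both exponents are optimal for every fixed $n$, in b) provided that $\gamma$ is sufficiently small.

## 7 Conclusion

We have shown that allowing $\delta W_{x_0}$ a positive width changes how second-order slope tuples grow with the number of branches. For branches with bounded first and second derivatives, the worst-case exponent at a typical expansion point is 2 for tolerance zero and $3/2$ for every small fixed positive tolerance. With such a tolerance, the best expansion point lowers it to 1.

The bound $O(k^2)$ comes with an explicit formula. The bounds of Section 5 concern the optimal tuple, and their constants are far too large for practical use. The exponent for the best expansion point at tolerance zero remains open. By Theorems 3.4 and 4.2 b), it lies between $5/4$ and 2.
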